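# On the Emergence of Induction Heads in Low Dimension: A Sharp Threshold for the Three-Parameter Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction heads are the two-layer circuits with which transformers copy associations from their context. Musat et al. (2025) proved that, in a three-parameter model with $N$ item-label pairs, this circuit emerges at time $\Theta(N^2)$. Their inputs are exactly orthonormal, which takes at least $2N$ dimensions. We determine how far the dimension can be lowered. We keep their gradient flow and their query on the last pair, use the standard causal mask, and draw tokens uniformly from the unit sphere of $\mathbb R^d$. For large $N$ there is a critical dimension $d_c=2\log N-0.459\ldots+o(1)$, sharp to within any positive additive constant. Above it the head emerges, in time $\Theta(N^2)$ once $d\ge(2+\varepsilon)\log N$. Below it the head never emerges, although the model can represent it. With orthonormal positional embeddings we also follow the loss. It falls abruptly from $1-o(1)$ to $o(1)$ when $d\ge(2+\varepsilon)\log N$, and it stays above $1-1/N$ forever when $d$ is below the threshold and above an absolute constant. For $d=\Omega(\log N)$, training one more weight restores emergence, even though that weight is $O(1/N)$ until the head has emerged. Finally, for uniformly random queries, we construct tokens with overlaps $(2+\varepsilon)/\sqrt N$ on which the three-parameter model never learns.

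## 1 Introduction

Language models can use associations that appear only in their prompt, an ability called *in-context learning* (ICL). Olsson et al. (2022) linked this ability to *induction heads*, which complete a pattern $[\ldots,A,B,\ldots,A]$ with $B$.

Musat et al. (2025) studied how such a head forms in a two-layer transformer. They showed that training stays in a 19-dimensional subspace, and observed that three of its coordinates appear to form the head without help from the others. For these three coordinates they proved that emergence takes time $\Theta(N^2)$. The proof assumes orthonormal inputs, so the dimension must grow linearly with the context. They list this as a limitation, since overlaps between embeddings might change the time or the order of emergence.

We show that overlaps can change both, and that they can also prevent emergence altogether. All our results concern population gradient flow from zero, with the standard causal mask and large $N$. In the first three, the tokens are random unit vectors in $\mathbb R^d$ and the query refers to the last pair.

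1. We find a **sharp critical dimension** $d_c\approx2\log N$ for the three-parameter model (Section 3.3). Below it the head never emerges. Above it we determine the emergence time up to a constant factor.
2. For orthonormal positional embeddings and $d\ge(2+\varepsilon)\log N$, we prove an **abrupt drop of the loss** and find its asymptotic time (Section 3.4). The analysis of Musat et al. ends while the loss is still $1-O(1/N)$.
3. We show that the three-parameter dynamics are **not always self-contained** (Section 3.4). For $d=\Omega(\log N)$ below the threshold, a fourth weight of size $O(1/N)$ changes the emergence time from infinite to $\Theta(N^2)$.
4. For uniformly random queries, we construct **nearly orthonormal tokens that prevent emergence** in the three-parameter model (Section 4).

## 2 Transformers and Induction Heads

Consider a prompt $a_1b_1\ldots a_Nb_Na_q$ whose correct continuation is $b_q$. An induction head finds it in three steps:

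- The first attention layer writes each item $a_i$ into the position of its label $b_i$.
- The second layer looks for the position into which $a_q$ was written.
- The output layer returns the token found there.

Musat et al. denote the strengths of these steps by $\alpha_3,\beta_2,\gamma_3$. We write $\alpha,\beta,\gamma$.

Before training, the first layer writes into each position the average of all tokens up to that position. This average contains the preceding item, which is the signal that starts the learning. It also contains the position's own token. That second contribution is harmless for orthonormal inputs, and it is the source of our threshold.

## 3 Induction Heads with Random Embeddings

### 3.1 Disentangled Transformer

#### 3.1.1 Data Distribution

Let $n=2N+1$. The tokens are $x_{2i-1}=a_i$, $x_{2i}=b_i$ and the query $x_n=a:=a_q$. The target is $y=b_q$. The positional embeddings are $\pi_{2i-1}=p_i$, $\pi_{2i}=Mp_i$ and $\pi_n=0$. All vectors lie in $\mathbb R^D$ with $D$ even, and $M$ exchanges the two halves of a vector.

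**Assumption 1. Random Tokens, Query Last.** Items and labels are independent and uniform on the unit sphere of a $d$-dimensional subspace, where $2\le d\le D$. The query index is $q=N$.

**Assumption 2. Positions.** The $p_i$ are independent of the tokens, and one of the following holds.

- *Random positions:* the $p_i$ are independent and uniform on the unit sphere of $\mathbb R^D$.
- *Orthonormal positions:* $\pi_1,\ldots,\pi_{2N}$ are orthonormal.

Random positions allow $D=d$, so that the whole model is low-dimensional. Orthonormal positions are those of Musat et al.

#### 3.1.2 Architecture

We use their disentangled transformer (Friedman et al., 2023), restricted to $\alpha,\beta,\gamma$. The first-layer attention $A$, the second-layer attention $P$ of the query, and the retrieved vector $u$ are

$$
A_{ij}=\frac{\mathbf 1[j\le i]\,e^{\alpha\pi_i^\top M\pi_j}}{\sum_{k\le i}e^{\alpha\pi_i^\top M\pi_k}},\qquad
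s_i=\sum_jA_{ij}\,a\cdot x_j,\qquad
P_i=\frac{e^{\beta s_i}}{\sum_{k\le n}e^{\beta s_k}},\qquad
u=\sum_{i\le n}P_ix_i .
$$

The prediction is $\gamma u$, and the population loss is

$$
\mathcal L=\mathbb E|\gamma u-y|^2=1-2\gamma F+\gamma^2G,\qquad F=\mathbb E\,u\cdot y,\qquad G=\mathbb E|u|^2. \tag{1}
$$

**Justification.** This is the standard causal mask, under which a position can attend to itself. The proof of the quadratic bound in Musat et al. removes the diagonal as a simplification. We recover their bound with the standard mask when $d\gg\log N$.

### 3.2 Training Dynamics

**Assumption 3. Gradient Flow from Zero.** The trained parameters start at zero and follow the gradient flow of $\mathcal L$ at unit rate. Except in Theorem 4, they are $\alpha,\beta,\gamma$.

**Definition 1. Time until ICL** (Musat et al., 2025). We set $t_{\rm ICL}=\inf\{t:\min(\alpha(t),\beta(t),\gamma(t))\ge1/2\}$.

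At $\beta=0$ the second layer is uniform, so $F$ and $G$ take values $F_0$ and $G_0$ that do not depend on $\alpha$. The best output weight is then $\gamma_*=F_0/G_0$, and it gives the *plateau loss* $\mathcal L_*=1-F_0^2/G_0$. We call $S=\partial_\beta\mathcal L(0,0,\gamma_*)$ the *plateau slope*. Unless this slope is very small, it decides the sign of $\beta$ for the rest of training.

**Proposition 1.** *There is an absolute constant $\delta>0$ with the following property, for any distribution of unit tokens. Suppose that $G_0>0$, $|\gamma_*|\le2$, and all first and second partial derivatives of $F$ and $G$ are bounded by $\Lambda>0$ on $[-1,1]^2$. Suppose also that $\Lambda^2\le\delta^3G_0|S|$. Then $|\alpha|+|\beta|<1/2$ up to time $\delta/\Lambda$. From that time on, $\mathcal L<\mathcal L_*$ and $\beta$ has the sign of $-S$.*

*Proof Sketch.* The weight $\gamma$ settles before the attention has moved appreciably. Then $\beta$ moves against the slope and takes the loss below $\mathcal L_*$. Every point with $\beta=0$ has loss at least $\mathcal L_*$, so the flow cannot cross back. The full proof is in Appendix A. ∎

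### 3.3 Emergence of Induction Heads

Define the **critical dimension**

$$
d_c=2\sum_{i=1}^{2N+1}\frac1i-3=2\log N-0.459\ldots+o(1).
$$

Theorems 1–4 hold under Assumptions 1–3.

**Theorem 1.** *Fix $\varepsilon>0$, let $N$ be large enough, and let $2\le d\le d_c-\varepsilon$. Then $\beta(t)<0$ for all $t\ge N^2$, and*

$$t_{\rm ICL}=\infty,$$

*although $\inf_{\alpha,\beta,\gamma}\mathcal L=o(1)$. If the positions are orthonormal and $d$ also exceeds an absolute constant, then $\mathcal L(t)\ge1-1/N$ for all $t$, although $\inf\mathcal L=0$.*

**Theorem 2.** *Fix $\varepsilon>0$, let $N$ be large enough, and let $d\ge d_c+\varepsilon$. Then, with constants that depend only on $\varepsilon$,*

$$t_{\rm ICL}=\Theta\!\left(N^2\log\frac{2d}{d-d_c}\right).$$

The quadratic law therefore holds for all $d\ge(2+\varepsilon)\log N$. One dimension above the threshold, the time is $\Theta(N^2\log\log N)$. One dimension below, it is infinite.

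*Proof Sketch.* A second-moment computation gives $n^2S=2(d_c-d)/d+O(\log n/n)$. Below the threshold, Proposition 1 applies. Above it, we expand the loss with two derivatives and show that the rescaled flow converges to a planar system. Near $d_c$ the flow starts close to a saddle point of that system, and leaving the saddle costs the logarithmic factor. The full proofs are in Appendices B–D. ∎

### 3.4 Training Dynamics of Induction Heads

Suppose that $\log N/d\to\rho<\infty$. In the time variable $\tau=t/n^2$, the planar system is the gradient flow of

$$
V_\chi(\alpha,\beta)=-2\beta e^\alpha+2\rho\beta^2+\chi\,(2+\rho\beta)^2 \tag{2}
$$

with $\chi=1$. The value $\chi=0$ is used below. If $\chi\rho<1/2$, the solution that starts at the origin escapes to infinity at a finite time $\tau_\chi(\rho)$. This is the time at which the task is learned.

**Theorem 3.** *Suppose that the positions are orthonormal and $\log N/d\to\rho<1/2$. Then*

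$$
\mathcal L(\tau n^2)\longrightarrow\begin{cases}1,&\tau<\tau_1(\rho),\\0,&\tau>\tau_1(\rho).\end{cases}
$$

*For $\rho=0$ the transition occurs at time $(\sqrt{2\pi}+o(1))N^2$.*

*Proof Sketch.* The planar system describes only bounded parameters, so two more stages are needed. In the first, $e^\alpha$ grows to order $n$ while $\beta$ reaches order $\sqrt{\log n}$. In the second, $\beta$ grows until the target dominates the output. Together they take an arbitrarily small fraction of $n^2$. The full proof is in Appendix E. ∎

For orthonormal inputs, Musat et al. prove that the parameters reach $1/2$ in the order $\gamma,\beta,\alpha$. This order changes before the threshold is reached.

**Corollary 1.** *Under Assumptions 1–3, if $\log N/d\to\rho\in[0.48,0.5)$, then for large $N$ the order is $\gamma,\alpha,\beta$.*

They also hypothesize, on the basis of experiments, that no other parameter helps the head to form. One of their other parameters is the skip weight $\gamma_1$, which changes the prediction to $\gamma u+\gamma_1a$. It has no role in the induction circuit.

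**Theorem 4.** *Suppose that $\gamma_1$ is trained too, and that $\log N/d\to\rho$ for any $\rho\in[0,\infty)$. Then $t_{\rm ICL}=\Theta(N^2)$, and $|\gamma_1(t)|=O(1/N)$ for $t\le t_{\rm ICL}$. If the positions are orthonormal, the loss has the transition of Theorem 3, at $\tau_0(\rho)$.*

*Proof Sketch.* The skip weight quickly cancels the mean component of the output along the query. This removes the last term of (2). The full proof is in Appendices D and E. ∎

For $\rho>1/2$, Theorems 1 and 4 concern the same data and the same initialization. The head forms when $\gamma_1$ is trained and never forms when it is frozen.

## 4 Induction Heads with Uniform Queries

The failure in Theorem 1 needs a context that is exponentially long in $d$, and its query always refers to the last pair. The next example needs neither. In it, items resemble each other slightly, and so do labels.

**Assumption 4. Two Token Types.** Items and labels are unit vectors with $a_i\cdot a_j=b_i\cdot b_j=\phi$ for $i\ne j$, and $a_i\cdot b_j=0$ for all $i,j$. The positions are orthonormal, and $q$ is uniform on $\{1,\ldots,N\}$.

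The case $\phi=0$ is that of orthonormal inputs. A common random rotation makes the token distribution isotropic without changing the loss.

**Theorem 5.** *Fix $\varepsilon>0$, let $N$ be large enough, and let $(2+\varepsilon)/\sqrt N\le\phi\le1/2$. Under Assumptions 3 and 4, $t_{\rm ICL}=\infty$ and*

$$\mathcal L(t)\ge1-\phi-O(\log N/N)\quad\text{for all }t,$$

*although $\inf\mathcal L=O(1/N)$.*

*Proof Sketch.* A prefix that ends at an item contains one more item than label. Since the query is an item, a negative $\beta$ moves attention from items to labels. This outweighs the induction signal, and Proposition 1 applies. The full proof is in Appendix F. ∎

## 5 Discussion

### 5.1 Why is the threshold $2\log N$?

**The gain.** At the start, the target's position holds the query with weight about $1/n$. A small positive $\beta$ raises the attention on the target by $\beta/n^2$ and lowers the loss by $2\beta/n^2$.

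**The cost.** Position $i$ also holds its own token, with weight $1/i$. A positive $\beta$ therefore favors every token that happens to resemble the query. Summing over positions adds about $\beta a\log n/(nd)$ to the output. The output already contains $2a/n$, because the query occurs twice in the prompt. The squared length of this unwanted component is $(2+\beta\log n/d)^2/n^2$.

The two slopes at $\beta=0$ balance when $d\approx2\log n$. The obstacle lies in the optimization, since the circuit can be represented for every $d\ge2$.

### 5.2 The Importance of Small Weights

It is natural to select the parameters of a reduced model by their size during training. Theorem 4 shows a limit of this method. The gradients that start the circuit have order $1/N^2$, and an output weight of order $1/N$ is enough to reverse their sign.

## 6 Related Work

**Induction Heads.** Our model, the notion of emergence and the time scales $N$ and $N^2$ come from Musat et al. (2025). Their three parameters correspond to the phenomenological model of Reddy (2023). Musat et al. (2026) extend the invariant subspace to a broad class of tasks. Bietti et al. (2023), Nichani et al. (2024) and Chen et al. (2024) prove that induction heads form under staged training. Zucchet et al. (2025) study the plateau that precedes sparse attention.

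**Early Biases and Thresholds.** Gibson et al. (2026) explain induction-head formation on Markov chains by weak biases in the plateau gradient, one of which contains a harmonic sum over positions. Their biases point toward the induction head. Our harmonic sum points away from it and is weighted by $1/d$. Kawata et al. (2025) prove a threshold in data diversity between an induction head and a positional shortcut, for one layer trained with one step per matrix.

**Non-Orthogonal Embeddings.** Vural et al. (2026) analyze a few gradient steps of a one-layer transformer on factual recall with random embeddings, and show that a smaller dimension makes learning harder. Gonon et al. (2026) study match-and-copy with Gaussian tokens, and prove max-margin alignment for runs that are assumed to reach vanishing loss. We determine whether the head forms when both attention layers and the readout of the reduced model are trained together.

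## 7 Conclusion

In the three-parameter model with the standard mask and a query on the last pair, the quadratic emergence time extends from orthonormal inputs to random unit tokens of dimension $(2+\varepsilon)\log N$. The constant 2 cannot be lowered, because below the critical dimension the head never emerges. Extending the theory to smaller dimensions requires changing the model, for instance by training a weight that is not part of the circuit.

## 8 Limitations

First, we train three or four parameters. We do not claim that the model fails when all its weights are trained, and Theorem 4 shows that the failure in Theorem 1 can be repaired.

Second, the value of $d_c$ depends on the query referring to the last pair and on the diagonal of the mask. We make no claim for the mask without its diagonal. Theorem 5 gives only a sufficient condition for failure.

Finally, our bounds on the loss along the trajectory need orthonormal positions. For random positions we prove emergence and its absence in the sense of Definition 1. All results are asymptotic in $N$, and we report no experiments.

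## A Sign Criterion: Full Proof of Proposition 1

Put $k=|S|/\Lambda\le8$, $m=\Lambda/G_0$ and $t_1=\delta/\Lambda$. The hypothesis says that $m\le\delta^3k$. All implied constants in this section are absolute.

Consider times $t\le t_1$ up to which $|\alpha|+|\beta|\le2\delta k$. Both $|F-F_0|$ and $|G-G_0|$ are at most $\Lambda|\beta|$. For small $\delta$ this gives $G\ge G_0/2$ and $|F-\gamma_*G|\le6\delta k\Lambda$. Since $\dot\gamma=2(F-\gamma_*G)-2G(\gamma-\gamma_*)$,

$$|\gamma-\gamma_*|\le2e^{-G_0t}+12\delta km .$$

The derivative $\partial_\alpha\mathcal L$ vanishes at $\beta=0$, so $\nabla_{\alpha,\beta}\mathcal L=(0,S)+O(\Lambda\delta k+\Lambda e^{-G_0t})$. Integration gives

$$(\alpha,\beta)=(0,-St)+O(\delta^2k).$$

As $|S|t_1=\delta k$, the assumed bound holds up to $t_1$ when $\delta$ is small.

At time $t_1$ we have $e^{-G_0t_1}\le2m^2/\delta^2\le2\delta km$. Hence

$$
\begin{aligned}
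\mathcal L(\alpha,0,\gamma)-\mathcal L_*&=G_0(\gamma-\gamma_*)^2=O(\delta^2k^2m\Lambda),\\
\mathcal L(\alpha,\beta,\gamma)-\mathcal L(\alpha,0,\gamma)&=\beta\,(S+O(\Lambda\delta k))=-\delta k^2\Lambda\,(1+O(\delta)).
\end{aligned}
$$

So $\mathcal L(t_1)<\mathcal L_*$. The loss never increases, and it is at least $\mathcal L_*$ wherever $\beta=0$. Thus $\beta$ keeps its sign after $t_1$. ∎

## B Loss Function

### B.1 Setup

From here on, $N$ is large, and $c,C$ denote positive constants independent of $N,d,D$. We use the following notation.

- $\ell=\log n$, $K=e^\alpha$, $\lambda=A_{n-1,n-2}$ and $H=\mathbb E\,u\cdot a$.
- $Q=\{n-2,n\}$ is the set of positions holding $a$, and $J$ is its complement. Also $\xi_j=a\cdot x_j$.
- $w_i=e^{\beta s_i}$, $Z=\sum_iw_i$, $W=\sum_iw_ix_i$ and $R=W-w_{n-1}y$. Thus $u=W/Z$.

We condition on $a$. The $\xi_j$ with $j\in J$ are then independent and symmetric, with

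$$\mathbb E\,\xi_jx_j=a/d,\qquad \mathbb Ee^{t\xi_j}\le e^{t^2/2d},\qquad \Pr(|\xi_j|\ge t)\le(1-t^2)^{(d-1)/2}\quad(0\le t\le1\text{ in the last bound}).$$

Given all the $\xi_j$, the components of the $x_j$ orthogonal to $a$ are independent and symmetric.

We use Burkholder's (1988) inequality in the following form. For martingale differences $X_i$ in a Hilbert space and $p\ge2$,

$$\Big\|\sum_iX_i\Big\|_{L^p}\le(p-1)\Big(\sum_i\|X_i\|_{L^p}^2\Big)^{1/2}.$$

### B.2 The Plateau Slope

At $\beta=0$ we have $u=(2a+\sum_{j\in J}x_j)/n$. Hence $F_0=1/n$, $G_0=(n+2)/n^2$ and $\gamma_*=1+O(1/n)$.

**Lemma 1.** *Let $\Delta=1-d_c/d$. If $\gamma=1+O(1/n)$, then $-n^2\partial_\beta\mathcal L(0,0,\gamma)=2\Delta+O(\ell/n)$.*

*Proof.* At $\alpha=0$ we have $A_{ij}=\mathbf 1[j\le i]/i$. Let $T_{ij}=A_{ij}-\frac1n\sum_kA_{kj}$, so that $\partial_\beta u=\frac1n\sum_{i,j}T_{ij}\xi_jx_i$. A set used as an index denotes summation over that set.

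The rows and columns of $T$ sum to zero, so $T_{JQ}=T_{QJ}=-T_{QQ}=O(1/n)$. Also $\operatorname{tr}T=\sum_{i\le n}1/i-1=(d_c+1)/2$. Only terms that are even in every $x_j$ with $j\in J$ have a nonzero mean. Therefore

$$
\begin{aligned}
n^2\partial_\beta F&=n\big(T_{n-1,Q}+T_{Q,n-1}/d\big)=1+1/d+O(1/n),\\
n^2\partial_\beta G&=4T_{QQ}+\frac4d\sum_{i\in J}T_{ii}+2T_{JQ}+\frac2dT_{QJ}=\frac{2(d_c+1)}d+O(1/n).
\end{aligned}
$$

Substituting in (1) proves the claim. ∎

### B.3 Expansion of the Loss

Fix $B\ge1$. We work in the region where $-B\le\beta\le B\sqrt{\min(d,\ell)}$ and one of the following holds:

- $|\alpha|\le B$;
- the positions are orthonormal and $K\le Bn$.

Constants may depend on $B$. Define

$$
\bar\beta=1+|\beta|,\qquad \eta=\frac{\bar\beta}{\sqrt d},\qquad \kappa=\bar\beta^2\Big(1+\frac\ell d\Big)^2+K,\qquad \omega=\eta+\sqrt{\frac\kappa n}+n^{-1/3}.
$$

In the region, $\omega\le C$ and $1\le\kappa\le Cn$.

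We condition on the positions. We write $X=\mathcal O(r)$ if

$$\|\bar\beta^{\,l}\,\partial_\alpha^k\partial_\beta^lX\|_{L^p}\le C_p\,r\qquad\text{for all }k+l\le2\text{ and }p<\infty,$$

uniformly over the region and the positions. By the Leibniz rule and Hölder's inequality, $\mathcal O(r)\,\mathcal O(r')=\mathcal O(rr')$.

**Lemma 2.** *Let $v=\beta^2\|A\|_F^2/d$ and $\theta=2+\beta\operatorname{tr}(A)/d$. Then $v=\mathcal O(\kappa)$ and $\theta=\mathcal O(\sqrt\kappa)$. Conditionally on the positions, $F\ge ce^{\beta\lambda}/n$ and*

$$
\begin{aligned}
n^2e^{-\beta\lambda}F&=n-v/2+\mathcal O(\omega\kappa),\\
n^2G&=n-2+v+\theta^2+\mathcal O(\omega\kappa),\\
nH&=\theta+\mathcal O(\omega\sqrt\kappa).
\end{aligned}
$$

*Proof.* *Step 1. The scores.* We have $A_{ij}\le C/i$ for $j\ne i-1$, and $A_{i,i-1}\le\min(1,C(1+K)/i)$. The first two derivatives of $A_{ij}$ are at most $CA_{ij}$ in absolute value. Hence $\operatorname{tr}A\le C\ell$ and $\|A\|_F^2\le C(\ell+K)$, which gives the bounds on $v$ and $\theta$. The column sums $h_j$ of $A$ are at most $C(1+\log(n/j))$, so $\sum_jh_j^2\le Cn$.

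Write $\beta s_i=m_i+g_i$, where $m_i=\beta A_{iQ}$ and $g_i=\beta\sum_{j\in J}A_{ij}\xi_j$. Put $\sigma_i=\eta(\sum_jA_{ij}^2)^{1/2}$. Then $\sigma_i\le\eta$ and $\sum_i\sigma_i^2\le C\kappa$. The sub-Gaussian bound gives $g_i=\mathcal O(\sigma_i)$ and $e^{\pm g_i}=\mathcal O(1)$.

Only the last three $m_i$ can be nonzero. Since $e^{\bar\beta}=n^{o(1)}$, they satisfy $e^{m_i}=\mathcal O(n^{0.1})$ and

$$e^{m_i}-1=\mathcal O(\kappa n^{-0.9})=\mathcal O(\omega\sqrt\kappa).$$

For $i\in Q$ we have the stronger bound $m_i=\mathcal O(\bar\beta/n)$.

*Step 2. The denominator.* Write $Z=n+Y+Z_2$, where

$$Y=\sum_ig_i=\beta\sum_{j\in J}h_j\xi_j=\mathcal O(\eta\sqrt n).$$

Taylor's formula gives $Z_2=\frac12\sum_ig_i^2+\mathcal O(\omega\kappa)$. So $Z_2=\mathcal O(\kappa)$ and $\mathbb EZ_2=v/2+\mathcal O(\omega\kappa)$. It follows that $X:=Z/n-1=\mathcal O(\omega\sqrt{\kappa/n})$.

By convexity, $Z/n\ge\exp((Y+\sum_im_i)/n)$. Hence $n/Z=\mathcal O(1)$, and

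$$(n/Z)^k=1-kX+\mathcal O(\omega\kappa/n)\qquad(k=1,2). \tag{3}$$

*Step 3. The numerator.* Let $W_0=\sum_{j\in J}x_j=\mathcal O(\sqrt n)$. For $i\in J$, split off the self-attention term $f_i=\beta A_{ii}\xi_i=\mathcal O(\eta/i)$. Then

$$e^{g_i}=e^{g_i-f_i}+f_i+\mathcal O(\sigma_i\eta/i).$$

By Cauchy–Schwarz these errors sum to $\mathcal O(\eta\sqrt\kappa)$. By independence, $\sum_{i\in J}f_ix_i=(\theta-2)a+\mathcal O(\eta)$. Therefore

$$W-W_0=U+\theta a+\mathcal O(\omega\sqrt\kappa),\qquad U=\sum_{i\in J}(e^{g_i-f_i}-1)x_i. \tag{4}$$

The coefficient of $x_i$ in $U$ depends only on earlier tokens, so $U$ is a sum of martingale differences. It satisfies $\mathbb EU=0$, $U=\mathcal O(\sqrt\kappa)$ and $\mathbb E|U|^2=v+\mathcal O(\omega\kappa)$.

Next, conditioning on the $\xi_j$ gives

$$\mathbb E\,W_0\cdot W=\sum_{i\in J}\mathbb Ew_i+\sum_{j\in J}\sum_{i\ne j}\mathbb E\,w_i\xi_i\xi_j .$$

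The first sum is $n-2+v/2+\mathcal O(\omega\kappa)$. Each expectation in the second sum factorizes over the tokens, and $\mathbb E\,\xi_je^{\beta A_{ij}\xi_j}=\mathcal O(\eta A_{ij}/\sqrt d)$. A term is thus $e^{m_i}\mathcal O(\eta^2A_{ii}A_{ij}/d)$ for $i\in J$, and $\mathcal O(\eta A_{ij})$ for $i\in Q$. These terms sum to $\mathcal O(\eta^2\ell/d+\eta)=\mathcal O(\omega\kappa)$.

Using $|W|^2=2W_0\cdot W-|W_0|^2+|W-W_0|^2$, we obtain

$$\mathbb E|W|^2=n-2+2v+\theta^2+\mathcal O(\omega\kappa).$$

*Step 4. The functions $G$ and $H$.* By (4), $W=\mathcal O(\sqrt n)$ and $|W|^2-|W_0|^2=\mathcal O(\sqrt{n\kappa})$. With (3) this gives

$$n^2G=\mathbb E|W|^2-\frac2n\,\mathbb E\big[|W_0|^2(Y+Z_2)\big]+\mathcal O(\omega\kappa).$$

Reversing the signs of all $x_j$ with $j\in J$ shows that $\mathbb E[|W_0|^2Y]=0$. The variance of $|W_0|^2$ is at most $2n^2/d$, so $\frac1n\mathbb E[|W_0|^2Z_2]=v/2+\mathcal O(\omega\kappa)$. This proves the formula for $G$.

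Likewise, $nH=\mathbb E\,a\cdot W+\mathcal O(\omega\sqrt\kappa)$, and (4) gives the formula for $H$.

*Step 5. The function $F$.* We have $F=\mathbb E[w_{n-1}/Z]+\mathbb E[y\cdot R/Z]$. Replacing $y$ by $-y$ changes $R$ by $\mathcal O(\eta/n)$ and $Z$ by $\mathcal O(\eta n^{-0.9})$. Averaging over this sign shows that the second term is $\mathcal O(\eta/n^2)$.

In the first term, $m_{n-1}=\beta\lambda$ and $g_{n-1}=\mathcal O(\eta/\sqrt n)$, because column $n-2$ is not in $J$. By (3),

$$\mathbb E[e^{g_{n-1}}n/Z]=1-\frac v{2n}+\mathcal O(\omega\kappa/n).$$

By Jensen's inequality, this expectation is also at least $n/\mathbb EZ\ge c$. Since $\beta\ge-B$ gives $e^{-\beta\lambda}=\mathcal O(1)$, both claims about $F$ follow. ∎

**Lemma 3.** *Suppose that $\ell/d\to\rho<\infty$. For either kind of positions, the following limits hold in $C^2$ on compact sets of $(\alpha,\beta)$:*

$$n^2F-n\to\beta e^\alpha-\tfrac12\rho\beta^2,\qquad n^2G-n\to\rho\beta^2+(2+\rho\beta)^2-2,\qquad nH\to2+\rho\beta .$$

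*Proof.* Here $\kappa$ is bounded and $\omega\to0$. For $j\le i$, the number $\pi_i^\top M\pi_j$ equals 1 if $i$ is even and $j=i-1$. Otherwise it has mean square at most $2/D$, and $D\ge d\to\infty$.

So $iA_{ij}$ equals $e^\alpha$ in the first case and 1 in the second, up to an error. The error and its first two derivatives are bounded, and they are $O(D^{-1/2}+1/i)$ in $L^2$. Hence $n\lambda\to e^\alpha$, $\operatorname{tr}(A)/\ell\to1$ and $\|A\|_F^2/\ell\to1$, in $L^2$ and with two derivatives. Now average Lemma 2 over the positions. ∎

## C No Emergence: Full Proof of Theorem 1

### C.1 The Sign of $\beta$

By Lemma 2 we may take $\Lambda=C\ell^2/n^2$. By Lemma 1, $S\ge c/(\ell n^2)$. Thus $\Lambda^2/(G_0S)=O(\ell^5/n)$, and Proposition 1 applies with $t_1=\delta/\Lambda\le N^2$. We get $\beta<1/2$ up to $t_1$ and $\beta<0$ from then on. Hence $t_{\rm ICL}=\infty$.

### C.2 Bounding the Loss

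Let the positions be orthonormal, and consider the set

$$\Omega=\{-2\le\beta\le0,\ K\le\ell^3\}.$$

In this subsection put $\rho=\ell/d$, which is at least $1/2$. On $\Omega$ we have $\kappa\le81\rho^2+K$, $n\lambda=(1+o(1))K$, $\operatorname{tr}A=(1+o(1))\ell$ and $\|A\|_F^2\ge\sum_i1/i\ge\ell$. Lemma 2 gives

$$\Psi:=n\log(nF^2/G)=2n\lambda\beta-2v-\theta^2+2+\mathcal O(\omega\kappa).$$

Here $\omega\le3/\sqrt d+o(1)$, which is as small as we need once $d$ exceeds an absolute constant.

On the side $\beta=-2$,

$$\Psi(\alpha,-2)-\Psi(\alpha,0)\le-4K-8\rho-(2-2\rho)^2+4+O(\omega\kappa)+o(\kappa).$$

The main terms add up to $-4K-4\rho^2$, so the difference is negative.

On the side $K=\ell^3$, we have $\partial_\beta v\le0$, and so $\partial_\beta\Psi\ge(2-o(1))K-O(\ell^2)-O(\omega K)>0$.

Thus $F^2/G\le F_0^2/G_0$ on the whole boundary of $\Omega$. Since $\mathcal L\ge1-F^2/G$, the loss there is at least $\mathcal L_*$. At time $t_1$ the flow is inside $\Omega$ with a smaller loss, so it never leaves. On $\Omega$ we have $F^2/G=(1+o(1))/n\le1/N$. This bounds the loss after $t_1$, and monotonicity bounds it before $t_1$.

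### C.3 Representing the Circuit

Set $\gamma=1$, let $\alpha\to\infty$, and then let $\beta\to\infty$. After the first limit $s_{n-1}=1$. Almost surely all other scores are smaller than 1, unless position $n-2$ attends only to itself. Outside that event, $u\to y$.

With orthonormal positions the event is impossible, so $\inf\mathcal L=0$. With random positions it requires $p_N^\top Mp_N\ge p_N^\top Mp_k$ for all $k<N$. The probability of this tends to zero for each fixed $D$, because $p_N^\top Mp_N<1$ almost surely. It also tends to zero when $D\to\infty$. In that case $\sqrt D\,p_N^\top Mp_N$ is bounded in probability, while the $\sqrt D\,p_N^\top Mp_k$ are independent and asymptotically normal. Hence $\inf\mathcal L=o(1)$, uniformly in $D$. ∎

## D Emergence Time: Full Proofs of Theorem 2, Corollary 1 and the First Part of Theorem 4

### D.1 Convergence of the Flow

We treat both models together. Put $\chi=1$ if $\gamma_1$ is frozen at zero, and $\chi=0$ if it is trained. Since $\mathbb E\,a\cdot y=0$,

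$$
\mathcal L=1-2\gamma F+\gamma^2\widetilde G+r^2,\qquad \widetilde G=G-(1-\chi)H^2,\qquad r=(1-\chi)(\gamma_1+\gamma H). \tag{5}
$$

If $\chi=0$, then

$$\dot\gamma_1=-2(\gamma_1+\gamma H),\qquad \dot r=-2r+\tfrac{d}{dt}(\gamma H). \tag{6}$$

Let $\ell/d\to\rho$. Suppose that $(\alpha,\beta)$ has stayed in a fixed compact set and that $|\gamma|\le2$. By Lemma 3 and (6), $\gamma_1=O(1/n)$. Then $\dot\gamma=\frac2n(1-\gamma)+O(n^{-2})$, so

$$\gamma=1-e^{-2t/n}+O(1/n).$$

In particular, the bound on $\gamma$ persists. We also have $\dot\alpha,\dot\beta=O(n^{-2})$, so (6) gives $r=O(n^{-2})$. Differentiating (5), we obtain

$$n^2(\dot\alpha,\dot\beta)=-\nabla V_\chi+O(e^{-2t/n})+o(1).$$

By Gronwall's inequality, in the time $\tau=t/n^2$ the flow converges to the solution of

$$\alpha'=2\beta e^\alpha,\qquad \beta'=2(e^\alpha-2\chi\rho-k\beta),\qquad k=2\rho+\chi\rho^2. \tag{7}$$

The convergence is uniform on compact subintervals of the lifetime of that solution.

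### D.2 The Limiting System

**Lemma 4.** *Let $2\chi\rho\le1$. Every nonconstant solution of (7) with $\alpha(0),\beta(0)\ge0$ has a finite lifetime. At its end, $\alpha\to\infty$ and $\beta^2/\alpha\to2$, with $\beta>0$.*

*Proof.* While $\alpha\ge0$ we have $\beta'\ge-2k\beta$. If $\beta(0)=0$, then $\beta'(0)>0$. Hence $\beta>0$ for $\tau>0$, and $\alpha$ is strictly increasing.

After any positive time, $e^\alpha-2\chi\rho$ is bounded below by a positive constant, and therefore so is $\beta$. The identity $(e^{-\alpha})'=-2\beta$ now forces a finite lifetime. Finally,

$$\frac{d(\beta^2/2)}{d\alpha}=1-(2\chi\rho+k\beta)e^{-\alpha}. \tag{8}$$

This gives $\beta^2\le2\alpha+C$, so $\alpha\to\infty$. The right side of (8) then tends to 1. ∎

If $2\chi\rho<1$, the solution from the origin is nonconstant. It follows that $t_{\rm ICL}=\Theta(N^2)$, with $\gamma_1=O(1/N)$ until then. This proves the first part of Theorem 4.

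For $\chi=1$, equation (8) gives $\beta^2/2\le\alpha-2\rho(1-e^{-\alpha})$. If $0.48\le\rho<0.5$ and $\alpha\le1/2$, the right side is less than $1/8$. So $\alpha$ crosses $1/2$ before $\beta$ does, while $\gamma$ crosses it at time $O(n)$. This proves Corollary 1.

For $\rho=0$ we get $\alpha=\beta^2/2$. The lifetime is $\int_0^\infty\frac12e^{-\beta^2/2}d\beta=\sqrt{2\pi}/4$, which gives the constant in Theorem 3.

### D.3 Near the Threshold

Theorem 2 states that $t_{\rm ICL}\asymp n^2\log(2/\Delta)$. It suffices to prove this along sequences on which $\Delta$ converges. If the limit is positive, then $\rho<1/2$ and Appendix D.2 applies.

Suppose now that $\Delta\to0$. Then $\rho=1/2$ and $\Delta\ge c/\ell$. At time $n\ell$ we have $|\alpha|+|\beta|=O(\ell/n)=o(\Delta)$, and from then on $\gamma=1+O(1/n)$.

Recall that $\partial_\alpha\mathcal L=0$ at $\beta=0$. We combine Lemma 1, the $C^2$ convergence in Lemma 3, and the mean value theorem. On a small fixed box $|\alpha|,|\beta|\le\delta_0<1/2$, the rescaled flow satisfies

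$$\alpha'=(2+e_1)\beta,\qquad \beta'=(2+e_2)\Delta+(2+e_3)\alpha-(\tfrac52+e_4)\beta,$$

where the $e_i$ are functions with $|e_i|\le1/10$.

If $\beta\le0$ and $\alpha\ge-\Delta/2$, then $\beta'\ge\Delta/2$. So $\beta$ becomes nonnegative within rescaled time $o(1)$ and stays so, while $\alpha\ge-o(\Delta)$. The quantity $z=2\alpha+\beta$ then satisfies $z'\asymp\Delta+z$. It reaches $\delta_0/2$ at rescaled time $\Theta(\log(1/\Delta))$, before the flow leaves the box.

Along a further subsequence, the point reached converges to a nonzero point with nonnegative coordinates. Restart the comparison with (7) from that point. By Lemma 4, both parameters exceed $1/2$ after a further rescaled time $O(1)$. ∎

## E Loss Transition: Full Proofs of Theorem 3 and the Second Part of Theorem 4

### E.1 Summary

The positions are orthonormal, $\ell/d\to\rho$ and $2\chi\rho<1$. For $\tau<\tau_\chi(\rho)$ the parameters are bounded, so $\mathcal L=1-O(1/n)$.

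Choose a constant $\mu\in(0,1/8)$ so small that

$$\Pr\Big(\max_{j\in J}|\xi_j|>1-4\mu\Big)\le n(8\mu)^{(d-1)/2}\le n^{-3}. \tag{9}$$

Let $\beta_0$ be a large constant. By Appendix D, before time $\tau_\chi(\rho)n^2$ the flow reaches a point with $\beta=\beta_0$, $2\beta_0^2\le K=O(1)$, $\gamma=1+o(1)$ and $r=O(n^{-2})$.

We show that the loss falls below any fixed positive level within a further time $Cn^2/\beta_0^2+O(n\ell)$, where $C$ does not depend on $\beta_0$. Since $\beta_0$ is arbitrary and the loss is monotone, this proves both statements.

### E.2 Growth of $\alpha$

Consider the region

$$\beta_0\le\beta\le\sqrt{9\ell/\mu},\qquad \beta^2\le K\le n/\mu .$$

Lemma 2 applies with $\kappa\le CK$, and its constants do not depend on $\beta_0$. Here $\lambda=K/(n-2+K)\asymp K/n$, $1-\lambda\ge\mu/2$ and $\partial_\alpha\lambda=\lambda(1-\lambda)$. The lemma gives $F\asymp e^{\beta\lambda}/n$, $|H|+|\nabla H|\le C\sqrt K/n$, and

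$$
\begin{aligned}
\partial_\alpha\log F&=\beta\lambda(1-\lambda)+O(\lambda),&\qquad \partial_\alpha\widetilde G&=O(\lambda/n),\\
\partial_\beta\log F&=\lambda+O(\lambda/\beta),&\qquad \partial_\beta\widetilde G&=O(\lambda/(n\beta)).
\end{aligned}
$$

We also have $\widetilde G\asymp1/n$. The upper bound is in Lemma 2. For the lower bound, use

$$\widetilde G\ge\mathbb E|u-(u\cdot a)a|^2=\mathbb E\sum_{i\in J}P_i^2(1-\xi_i^2),$$

together with (9) and $\sum_{i\in J}P_i\ge1/2$. The last inequality holds because $e^{2\beta}=n^{o(1)}$.

We claim that, for suitable constants, the bounds

$$c\le\gamma\le Ce^{\beta\lambda},\qquad |r|\le n^{-4/3} \tag{10}$$

persist in this region. While they hold, differentiating (5) gives

$$
\begin{aligned}
\dot\alpha&=2\gamma F\beta\lambda(1-\lambda)\,(1+O(1/\beta)),\\
\dot\beta&=2\gamma F\lambda\,(1+O(1/\beta)),\\
\dot\gamma&=2F-2\gamma\widetilde G+o(1/n).
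\end{aligned}
$$

For large $\beta_0$, both $\alpha$ and $\beta$ increase, and so does $\beta\lambda$. Since $F/\widetilde G\asymp e^{\beta\lambda}$, the last equation preserves the bounds on $\gamma$. All three velocities are at most $n^{-1+o(1)}$ in absolute value, so (6) gives $|r|\le n^{-3/2+o(1)}$. This proves (10).

It follows that $\mu\beta/4\le d\alpha/d\beta\le2\beta$. Hence $K/\beta^2$ increases and $\beta^2\le8\ell/\mu+O(1)$. The flow can therefore leave the region only at $K=n/\mu$, and there $\beta^2\ge\ell/2$. Since $\dot\alpha\ge ce^\alpha/n^2$, it does so within time $Cn^2/\beta_0^2$.

Finally, $\gamma\le C$ while $\beta\lambda\le1$. Afterwards $\dot\gamma\le3F$ and $\dot\alpha\ge c\gamma F$, so $d\gamma^2/d\alpha\le C$. At the exit we thus have $\gamma^2\le C\ell$.

### E.3 Growth of $\beta$

We now work in the region

$$K\ge\frac n{2\mu},\qquad \sqrt{\ell/2}\le\beta\le\frac{2\ell}\mu,\qquad c\le\gamma\le\ell,\qquad |\gamma_1|\le1 .$$

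Condition on $\max_{j\in J}|\xi_j|\le1-4\mu$. The tokens in $J$ remain independent and symmetric. By (9), the conditioning changes $\mathcal L$, $\nabla\mathcal L$ and $H$ by $O(\ell^Cn^{-3})$.

For even $i$, put $\lambda_i=K/(i-1+K)$. Then $\lambda_i\ge\lambda\ge1-2\mu$, and so $\partial_\alpha\lambda_i\le\partial_\alpha\lambda$. Define

$$
\bar Z=e^{\beta\lambda}+N+1+\sum_{i<n-1,\ i\text{ even}}\mathbb Ee^{\beta\lambda_i\xi_{i-1}},\qquad \bar P=\frac{e^{\beta\lambda}}{\bar Z},\qquad w_*=e^{\beta(1-4\mu)} .
$$

The function $\bar P$ is nondecreasing in $\alpha$ and in $\beta$, and $\partial_\alpha\log\bar P\le\beta$. Every $w_i$ with $i\ne n-1$ is at most $2w_*$. Moreover,

$$w_*\le e^{-2\mu\beta}\bar P\bar Z,\qquad \bar P\ge(1+ne^{-2\mu\beta})^{-1}. \tag{11}$$

Let $\nu=e^{-\mu\sqrt\ell}$. For every $C$, both $\ell^Ce^{-2\mu\beta}\bar P$ and $\ell^C/n$ are $o(\nu\bar P)$.

*Step 1. The attention on the target concentrates.* By Hoeffding's inequality, with probability $1-e^{-c\ell^2}$ we have $|\sum_{j\le i}\xi_j|\le\ell\sqrt i$ for all $i$. On this event:

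- For even $i$, $s_i=\lambda_i\xi_{i-1}+O(\ell/\sqrt n)$, and the same estimate holds after applying $\partial_\alpha$.
- For odd $i\ge\ell^6$, $w_i=1+o(1)$.
- The remaining odd $i$ contribute at most $2\ell^6w_*=o(\bar Z)$ to $Z$.

Off this event $Z\le n^C$, so $\mathbb EZ\le2\bar Z$.

The variables $e^{\beta\lambda_i\xi_{i-1}}$ in the definition of $\bar Z$ are independent and lie in $[0,w_*]$. By Bernstein's inequality, their sum deviates from its mean by more than $\bar Z/\ell$ with probability at most $2\exp(-ce^{2\mu\beta}/\ell^2)\le n^{-3}$.

Write $P=P_{n-1}$. We conclude that, with probability $1-O(n^{-3})$,

$$
\begin{gathered}
Z=(1+o(1))\bar Z,\qquad P=(1+o(1))\bar P,\\
\mu P(1-P)\le\partial_\beta P\le2P,\qquad \partial_\alpha P\ge-C\ell^2P/\sqrt n .
\end{gathered} \tag{12}
$$

The derivative bounds follow from $\partial P=P\sum_iP_i\,\partial(\beta s_{n-1}-\beta s_i)$ and the estimates on the scores.

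*Step 2. The other tokens are negligible.* For $\ell^2\le i\le n-3$, set $\xi_i=0$ inside $w_i$. This changes $w_i$ by a factor $1+o(1)$, and it changes $w_i$ and $\nabla w_i$ by $O(\ell^2w_*/i)$. It turns the corresponding parts of $R$ and $\nabla R$ into sums of martingale differences. Only $O(\ell^2)$ other terms remain. Therefore

$$\mathbb E|R|^2+\mathbb E|\nabla R|^2\le\ell^C(w_*\mathbb EZ+w_*^2)\le\ell^Ce^{-2\mu\beta}\bar P\bar Z^2 .$$

We always have $|\nabla Z|\le C\ell Z$ and $|R/Z|+|\nabla(R/Z)|\le C\ell$. With (12), it follows that $\mathbb E|R/Z|^2+\mathbb E|\nabla(R/Z)|^2$ is $o(\nu\bar P)$, even after multiplication by any power of $\ell$.

The prediction error is $(\gamma P-1)y+(\gamma R/Z+\gamma_1a)$. Replacing $y$ by $-y$ changes $P$, $R/Z$ and their gradients by $O(\ell^2/n)$. So the expected inner product of the two parts of the error is $O(\ell^C/n)$, and so is its gradient. In the same way, $H=\mathbb E[a\cdot R/Z]+O(\ell^C/n)$, which gives $(\gamma H)^2=o(\nu\bar P)$.

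Thus, as long as $\gamma_1^2\le\nu\bar P$,

$$\mathcal L=\mathbb E(1-\gamma P)^2+O(\ell^C\nu\bar P), \tag{13}$$

and this estimate may be differentiated once in $\alpha,\beta,\gamma$.

*Step 3. The loss falls.* Fix $\delta\in(0,1/2)$. Constants may now depend on $\delta$. Follow the flow from the end of Appendix E.2 for as long as it stays in the present region and satisfies

$$\gamma_1^2\le\nu\bar P,\qquad \max(1,\gamma)\,\bar P\le1-\delta .$$

Both conditions hold at the start, by (10) and by $\bar P\le e^\beta/N$. From (12) and (13),

$$\dot\beta\asymp\gamma\bar P,\qquad \dot\gamma\asymp\bar P,\qquad \dot\alpha\ge-\ell^C\nu\bar P .$$

We check which condition can fail first.

- Both $\beta$ and $\gamma$ increase, with $d\gamma^2/d\beta\asymp1$. So $\gamma^2\le C\ell$. Also $\gamma\ge1$ once $\beta$ has grown by a constant, and until then $\bar P=o(1)$.
- The total decrease of $\alpha$ is at most $\ell^C\nu$. So $K>n/(2\mu)$, and $\bar P$ is always at least half of any earlier value.
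- By (6), $|\gamma_1|$ is at most the larger of its starting value and the earlier values of $|\gamma H|$. So $\gamma_1^2=o(\nu\bar P)$.
- By (11), $\beta=\ell/\mu$ would give $\bar P\ge1-1/n$. So $\beta<\ell/\mu$.

The stage can therefore end only with $\gamma\bar P=1-\delta$. Since $\dot\beta\ge c/n$, it ends within time $O(n\ell)$. At that time, (12) and (13) give $\mathcal L=\delta^2+o(1)$. ∎

## F Uniform Queries: Full Proof of Theorem 5

### F.1 Loss Function

Let $\Pi=\sum_{i\text{ even}}P_i$ be the total attention on labels. With expectations over $q$,

$$
\begin{aligned}
F&=\phi\,\mathbb E\Pi+(1-\phi)\,\mathbb EP_{2q},\\
G&=\phi\,\mathbb E\big[\Pi^2+(1-\Pi)^2\big]+(1-\phi)\,\mathbb E\Big[\sum_iP_i^2+2P_{2q-1}P_n\Big].
\end{aligned}
$$

Subtracting $\phi/2$ from every score does not change $P$. After doing so,

$$
s_i=(1-\phi)(A_{i,2q-1}+A_{in})+\frac\phi2\begin{cases}1/i,&i\text{ odd},\\ (K-1)/(i-1+K),&i\text{ even}.\end{cases} \tag{14}
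$$

### F.2 The Sign of $\beta$

On $[-1,1]^2$, the scores and their derivatives are $O(1/i)$. The first and second derivatives of $P_i$ are therefore $O(1/(ni)+\ell/n^2)$. Since $\mathbb E[1/(2q)]=(1+o(1))\ell/n$, we may take $\Lambda=C\phi\ell/n$. Both $F_0$ and $G_0$ equal $\phi/2+O(1/n)$, so $\gamma_*=1+o(1)$.

At $\alpha=\beta=0$ we have $\partial_\beta P_i=(s_i-\bar s)/n$, where $\bar s\ge0$ is the mean score. By (14), $\sum_i(-1)^is_i=-\phi(\ell/4+O(1))+O(1/q)$. Hence

$$
\mathbb E\,\partial_\beta\Pi=-(1+o(1))\frac{\phi\ell}{8n},\qquad
\mathbb E\,\partial_\beta P_{2q}\le(1+o(1))\frac\ell{n^2}.
$$

At this point $2\Pi-1=-1/n$ and $\partial_\beta\sum_iP_i^2=0$, so $\partial_\beta G=O((1+\phi\ell)/n^2)$. Combining these estimates and using $\phi\ge(2+\varepsilon)/\sqrt N$,

$$S\ge\frac\ell n\Big(\frac{\phi^2}4-\frac2n-o(\phi^2)\Big)\ge\frac{c\,\phi^2\ell}n .$$

Thus $\Lambda^2/(G_0S)=O(\ell/(n\phi))\to0$. By Proposition 1, $\beta<1/2$ at all times and $\beta<0$ from time $\delta/\Lambda$ on. In particular, $t_{\rm ICL}=\infty$.

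### F.3 Bounding the Loss

We claim that $s_{2k}\le s_{2q}$ whenever $q/2\le k<q$, for every $\alpha$. If $K\le1$, the last term of (14) is nondecreasing along even $i$, which proves the claim. If $K>1$, then $2k-1+K\ge(2q-1+K)/2$, and so

$$s_{2k}\le\frac{\phi K}{2q-1+K}\le\frac{(1-\phi)K}{2q-1+K}\le s_{2q}.$$

For $\beta\le0$, at least $q/2$ labels, counting the target, therefore receive attention at least $P_{2q}$. The Gram matrix of the items and labels is at least $(1-\phi)I$. The loss on query $q$ is thus at least

$$(1-\phi)\Big(1-2\gamma P_{2q}+\frac q2\gamma^2P_{2q}^2\Big)\ge(1-\phi)\Big(1-\frac2q\Big).$$

Averaging over $q$ proves the bound at all late times. Monotonicity of the loss extends it to all times.

Finally, set $\gamma=1$, let $\alpha\to\infty$, and then let $\beta\to\infty$. For every $q\ge2$, position $2q$ is the only one whose score, before the subtraction of $\phi/2$, tends to 1. The loss on that query tends to zero. Hence $\inf\mathcal L\le4/N$. ∎
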